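# How Many Strata Does Treatment-Based Sampling Need When Overlap Is Weak?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When few nonparticipants resemble the participants of a program, a researcher can oversample those who do. This paper determines how many sampling strata that takes. Suppose that outcomes are bounded, treatment is unconfounded, and the propensity score exceeds $1-t$ with probability of order $t^\gamma$, for a known $\gamma\in(0,1)$. Suppose also that the propensity score is an unknown increasing function of a known continuous index, whose quantiles among nonparticipants are available. With $n$ observations from $K$ strata fixed in advance and an unlimited sampling frame, the minimax mean squared error for the effect on the treated is of order $n^{-1+b^K}$, where $b=(1-\gamma)/(1+\gamma)$. This holds uniformly in $n$ and $K$, and a matching estimator attains it without knowing the population share of participants. Root-$n$ estimation is therefore possible exactly when $K\ge \log\log n/\log(1/b)-O(1)$. When the covariate distributions are known and the log propensity odds have a density, the minimax risk is asymptotically that of a balanced experiment if and only if $K$ exceeds this threshold by a diverging amount.

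**Key words.** Treatment-Based Sampling; Weak Overlap; Optimal Stratification; Minimax Rates; Matching; Quantization

## 1. Introduction

Data for a program evaluation are often collected by sampling participants and nonparticipants separately, within strata defined by covariates. Song and Yu (2017) derived the efficiency bound under such treatment-based sampling, and the allocation across strata that minimizes it. They take the strata as given and assume that the propensity score is bounded away from zero and one.

The case for oversampling is strongest when that assumption fails, because useful comparison units are then rare. Yet if overlap is weak enough, the efficiency bound is infinite for every fixed finite stratification, and the optimal allocation is undefined. We ask whether a good choice of strata can make up for weak overlap, and how many strata are needed. The number matters because each stratum adds a sampling rate to administer and, in the framework of Song and Yu, a population share that may be unknown.

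Our first result is the minimax rate over all stratifications, allocations and estimators. Let outcomes be bounded, and let the propensity score be increasing in a known index and have a polynomial tail with exponent $\gamma\in(0,1)$. With $K$ strata, $n$ observations and a frame of $N$ units per treatment arm, the optimal mean squared error for the effect on the treated is of order

$$n^{-1+b^K}+N^{-1+b},\qquad b=\frac{1-\gamma}{1+\gamma}.$$

The second term is the order of the error from an unstratified sample as large as the frame. For $\gamma=1/2$ and a large frame, one, two and three strata give $n^{-2/3}$, $n^{-8/9}$ and $n^{-26/27}$. The design needs only $\gamma$ and at most $K-1$ quantiles of the index. The lower bound allows strata of any shape and a known propensity score.

Our second result is an exact expansion for known covariate distributions and an unlimited frame. Let $K_n^*=\log\log n/\log(1/b)$, and suppose that the log propensity odds have a density $f$ among participants. If $K-K_n^*$ diverges more slowly than $n^{1/8}$, the minimax risk is

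$$\frac1n\left\{1+(1+o(1))\frac{(\int f^{1/3})^3}{24\,(K-K_n^*)^2}\right\}.$$

The leading term is the worst-case variance of the difference in means in a balanced experiment. Thus weak overlap uses up $K_n^*$ strata, and the remaining strata reduce the excess risk according to an inverse-square law.

This paper connects the literatures on sampling design and weak overlap. Heckman and Todd (2009) and Hahn, Ham, Ridder and Sheng (2024) study sampling on treatment status, and arXiv:2511.06808 studies allocation across given strata in two-phase samples. Selecting comparable controls from a large reservoir is the idea behind matched sampling (Rubin, 1973; Kennedy, Sjölander and Small, 2015), which in effect uses one stratum per participant. Our results describe the range between one stratum and that extreme.

Khan and Tamer (2010) showed that weak overlap can rule out root-$n$ estimation. Ma and Wang (2020), Armstrong and Kolesár (2021), Mou, Ding, Wainwright and Bartlett (2023) and Dorn (2025) develop inference and optimality theory, taking the sample as given. Smoothness need not restore the parametric rate. In the example of Mou et al. that corresponds to $\gamma=1/2$, the optimal mean squared error is $n^{-3/4}$. Given a large frame, two strata do better without any smoothness.

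The inverse-square law and its cube-root constant come from classical stratification and quantization theory (Dalenius and Hodges, 1959; Graf and Luschgy, 2000). What is new here is the shift by $K_n^*$. Doubly exponential grids and $\log\log n$ thresholds also appear in batched bandits (Perchet, Rigollet, Chassang and Snowberg, 2016), and our recursion over strata resembles their recursion over batches. To our knowledge, neither the rate for $K\ge2$ nor the threshold has been obtained before.

Section 2 presents the design, the estimators and the minimax rate. Section 3 gives the exact expansion, and Section 4 concludes. All proofs are in the Appendix.

## 2. Estimating Treatment Effects with $K$ Strata

### 2.1. Treatment-Based Sampling and Weak Overlap

Let $D\in\{0,1\}$ indicate participation, let $X$ be a covariate vector, and let $Y=DY_1+(1-D)Y_0$. Write $p_d(x)=P\{D=d\mid X=x\}$ and $\beta_d(x)=\mathbf E[Y_d\mid X=x]$. Let $F_d$ be the distribution of $X$ given $D=d$. We maintain two conditions throughout.

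**Condition 1.** $(Y_0,Y_1)$ takes values in $[0,1]^2$ and is independent of $D$ given $X$.

**Condition 2.** $0<p_1(X)<1$ almost surely.

The ratio $r=dF_1/dF_0$ is proportional to $p_1(x)/p_0(x)$. The effects on the treated and on the controls are

$$\tau_{tet}=\int(\beta_1-\beta_0)\,dF_1,\qquad \tau_{tec}=\int(\beta_1-\beta_0)\,dF_0 .$$

If the population share of participants is $p$, the average treatment effect is $\tau_{ate}(p)=p\tau_{tet}+(1-p)\tau_{tec}$. An *outcome model* is a specification of the conditional distribution of $Y$ on $[0,1]$ given $(D,X)$.

An **$(n,K)$-design** consists of three steps.

(Step 1): For each arm $d$, fix a measurable partition of the covariate space into at most $K$ strata $S_{d,w}$.

(Step 2): Generate a list of at most $n$ labels $(d,w)$ with $F_d(S_{d,w})>0$, from a distribution chosen in advance.

(Step 3): For each label, independently draw $(Y,X)$ conditional on $D=d$ and $X\in S_{d,w}$.

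The designs of Song and Yu are the case of a common partition and i.i.d. labels.

Let $n_{d,w}$ count the label $(d,w)$. The **intensity** of the design is $\lambda_d(x)=\mathbf E[n_{d,w}]/F_d(S_{d,w})$ for $x\in S_{d,w}$, with $0/0=0$. It takes at most $K$ values in each arm and satisfies

$$\int\lambda_0\,dF_0+\int\lambda_1\,dF_1\le n. \tag{2.1}$$

For $N\in[n,\infty]$, an **$(n,K,N)$-design** also has $\lambda_0,\lambda_1\le N$. This is our model of a frame with $N$ units per arm: expected draws from a stratum cannot exceed its expected size.

Let $U=u(X)$ be a known index with a continuous distribution, such as an eligibility score. Its upper rank among controls is

$$T=T(X),\qquad T(x)=F_0\{x':u(x')>u(x)\}.$$

Under $F_0$, the rank $T$ is uniform on $(0,1)$. Fix $C\ge1$ and $\gamma\in(0,1)$, and put

$$a=\frac{\gamma}{1+\gamma},\qquad b=\frac{1-\gamma}{1+\gamma}=1-2a .$$

Our upper bounds need one of the next two assumptions. The first leaves the regression functions unrestricted.

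**Assumption 2.1.** $r(X)=g(T)$ for an unknown nonincreasing function $g$ with $g(t)\le Ct^{a-1}$.

The second allows the propensity score to depend on $X$ beyond the index.

**Assumption 2.2.** $\mathbf E[r(X)^2\mid T,D=0]\le C^2T^{2a-2}$. Moreover, $\beta_0$ belongs to a known pointwise measurable class $\mathcal B$ of $[0,1]$-valued functions with

$$\mathcal J=\int_0^1\sup_Q\sqrt{1+\log\mathcal N(\epsilon,\mathcal B,L_2(Q))}\,d\epsilon<\infty,$$

where $\mathcal N$ is the covering number and $Q$ ranges over finitely supported distributions.

An example of such a class is a Hölder ball on a cube, with smoothness above half the dimension. The lower bounds require that overlap actually be weak.

**Assumption 2.3.** $r(X)\ge C^{-1}T^{a-1}$ whenever $T\le 1/C$.

These assumptions correspond to the usual tail condition. Suppose that $p_1(X)$ is nondecreasing in $U$ and $P\{p_0(X)\le t\}\asymp t^\gamma$ as $t\to0$. Then $P\{D=0,\,p_0(X)\le t\}\asymp t^{1+\gamma}$, so $F_0\{r\ge y\}\asymp y^{-1-\gamma}$. Inverting gives $g(t)\asymp t^{a-1}$ near zero, and Assumptions 2.1 and 2.3 hold for some $C$.

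Assumption 2.3 implies $\int r^2dF_0=\infty$. If the conditional variance of $Y_0$ is bounded away from zero, some stratum of every finite partition therefore contributes an infinite term to the efficiency bound.

### 2.2. The Design and the Estimators

To motivate the design, consider the stratum $s'<T\le s$. Its control mass is at most $s$, and the integral of $r^2$ over it is at most of order $s'^{-b}$. The variance per draw of the weighting estimator is at most of order $s\,s'^{-b}$. This stays bounded when $s'=s^{1/b}$, so the cut points can decrease doubly exponentially.

For $n\ge2$, let $m=\lfloor n/2\rfloor$ and define

$$s_k=\left(16^{-k}\,m^{\,b^K-b^{K-k}}\right)^{1/(2a)}\quad(0\le k\le K),\qquad \ell_k=\frac{2^{-k}m}{s_{k-1}}\quad(1\le k\le K).$$

Then $s_0=1$ and $s_k\le s_{k-1}/16$, so $\ell_k$ increases in $k$. Let $J$ be the first $k$ with $\ell_k\ge N/2$, or $J=K$ if there is none. The control strata are the rank intervals $I_k=(s_k,s_{k-1}]$ for $k<J$, and $I_J=(0,s_{J-1}]$. Set

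$$\lambda(t)=\min\{\ell_k,N/2\}+\kappa,\qquad t\in I_k, \tag{2.2}$$

where $\kappa\in[0,m]$ is chosen so that $\int_0^1\lambda=m$. Such a $\kappa$ exists because $\sum_k\ell_ks_{k-1}\le m$.

Draw $m$ participants $(Y_j^1,X_j^1)$ without stratification. Draw $m$ controls $(Y_i^0,X_i^0)$ independently, each from stratum $k$ with probability $m^{-1}\int_{I_k}\lambda$. This is an $(n,K,N)$-design, and $\lambda$ is nonincreasing.

Under Assumption 2.1, we match each participant to the control with the next lower index. Let $\hat\beta(t)$ be the outcome of the control with the smallest rank above $t$, and zero if there is none. Define

$$\hat\tau_{tet}=\frac1m\sum_{j=1}^m\left\{Y_j^1-\hat\beta\big(T(X_j^1)\big)\right\}. \tag{2.3}$$

This estimator uses the covariates only through the ordering of the index, and it has no tuning parameter.

Under Assumption 2.2, we use minimax balancing weights in the manner of Kallus (2020) and Hirshberg and Wager (2021). Let

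$$\mathcal I(w)=\sup_{\beta\in\mathcal B}\Big|\frac1m\sum_j\beta(X_j^1)-\sum_iw_i\beta(X_i^0)\Big|,$$

let $\hat w$ minimize $\mathcal I(w)^2+\sum_iw_i^2$ over $\mathbf R^m$, and define

$$\hat\tau_{tet}=\frac1m\sum_jY_j^1-\sum_i\hat w_iY_i^0. \tag{2.4}$$

### 2.3. The Minimax Rate

Write $\varepsilon^2=n^{-1+b^K}+N^{-1+b}$.

**Theorem 2.1.** *Let $n\ge2$, $K\ge1$ and $N\in[n,\infty]$, and use the design (2.2). The estimator (2.3) under Assumption 2.1, and the estimator (2.4) under Assumption 2.2, satisfy*

$$\mathbf E(\hat\tau_{tet}-\tau_{tet})^2\le C_1\varepsilon^2 .$$

*The constant $C_1$ depends only on $(\gamma,C)$ and, in the second case, on $\mathcal J$.*

**Theorem 2.2.** *Suppose that $(F_0,F_1)$ satisfies Assumption 2.3. Take any $(n,K,N)$-design and any estimator $\hat\tau$, both of which may depend on $(F_0,F_1)$. Then*

$$\sup\mathbf E(\hat\tau-\tau_{tet})^2\ge c_1\varepsilon^2,$$

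*where the supremum is over binary outcome models and $c_1>0$ depends only on $(\gamma,C)$.*

Under Assumptions 2.1 and 2.3, the minimax risk is therefore of order $\varepsilon^2$, whether or not $g$ is known. The constants do not depend on $K$, so we can read off the threshold. With

$$K_n^*=\frac{\log\log n}{\log(1/b)},$$

we have $n^{b^K}=\exp(b^{K-K_n^*})$. Hence mean squared error $O(1/n)$ is attainable if and only if

$$K\ge K_n^*-O(1)\qquad\text{and}\qquad n^{(1+\gamma)/(2\gamma)}=O(N).$$

The proof of Theorem 2.2 uses the strata only through the fact that $\lambda_0$ takes at most $K$ values. Thus $K$ counts distinct sampling rates. The bound does not cover randomly drawn partitions, which can imitate a continuously varying rate.

The lower bound is over unrestricted regression functions, and we do not claim that it holds for each class $\mathcal B$. However, for designs that sample more heavily as the index rises, finite smoothness lowers the threshold by at most a constant.

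**Proposition 2.1.** *Suppose that Assumption 2.3 holds, and fix an integer $L\ge1$. Consider $(n,K_n)$-designs in which $\lambda_0$ is a nonincreasing function of $T$. Consider binary outcome models in which $\beta_1=1/2$ and $\beta_0$ is a function of $T$ with its first $L$ derivatives bounded by one. If $\tau_{tet}$ can be estimated with mean squared error $O(1/n)$ uniformly over these models, then $K_n\ge K_n^*-O(1)$.*

### 2.4. Unknown Population Shares

None of the constructions above involves $p$. One design therefore serves every target population, even if overlap is weak in both tails.

**Corollary 2.1.** *Let $n\ge4$. Suppose that Assumption 2.1 holds as stated, and also with the arms interchanged and index $-U$. There are an $(n,K,N)$-design, using only $\gamma$ and quantiles of $U$ within each arm, and an estimator such that*

$$\mathbf E\sup_{0\le p\le1}|\hat\tau_{ate}(p)-\tau_{ate}(p)|^2\le C_2\varepsilon^2,$$

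*where $C_2$ depends only on $(\gamma,C)$. Under Assumption 2.3, every $(n,K,N)$-design and estimator have worst-case mean squared error at least $c_1p^2\varepsilon^2$ for $\tau_{ate}(p)$, even when $p$ is known.*

If $C$ is known, this gives conservative finite-sample versions of the two inference procedures of Song and Yu. Put $\varepsilon_\alpha=\varepsilon\sqrt{C_2/\alpha}$. By Markov's inequality, the band $\hat\tau_{ate}(\cdot)\pm\varepsilon_\alpha$ covers $\tau_{ate}(\cdot)$ with probability at least $1-\alpha$. Its union over a plausible range of shares is a robust confidence set. By the triangle inequality,

$$\big\{p:\ |\hat\tau_{ate}(p)-\hat\tau_{ate}(p^\circ)|+(2+\eta)\varepsilon_\alpha\le\eta|\hat\tau_{ate}(p^\circ)|\big\}$$

is an anti-confidence set. That is, with probability at least $1-\alpha$, all its members satisfy $|\tau_{ate}(p)-\tau_{ate}(p^\circ)|\le\eta|\tau_{ate}(p^\circ)|$.

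## 3. Asymptotic Theory for the Optimal Design

We now take $F_0$ and $F_1$ as known and set $N=\infty$. This describes a large registry that records $(D,X)$ while outcomes are costly to collect. Define

$$R_{n,K}=\inf_{(n,K)\text{-designs}}\ \inf_{\hat\tau}\ \sup_{\text{outcome models}}\mathbf E(\hat\tau-\tau_{tet})^2 .$$

As a benchmark, consider an experiment that draws an even number $n$ of units from the participant population and treats half of them. Its difference in means has worst-case risk $1/n$.

Let $Z=\log r(X)$, which is the log propensity odds up to a constant. The following assumption replaces Assumptions 2.1–2.3.

**Assumption 3.1.** Under $F_1$, the variable $Z$ has a Lebesgue density $f$. For some $\gamma,\theta\in(0,1)$,

$$\log F_1\{Z>z\}=-\gamma z+O(z^\theta)\qquad\text{as }z\to\infty.$$

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. Define $b$ and $K_n^*$ from its $\gamma$, and let $x_n=K_n-K_n^*$.*

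*(i) $nR_{n,K_n}=O(1)$ if and only if $x_n$ is bounded below.*

*(ii) $nR_{n,K_n}\to1$ if and only if $x_n\to\infty$.*

*(iii) If $x_n\to\infty$ and $x_n=o(n^{1/8})$, then*

$$nR_{n,K_n}=1+(1+o(1))\,\frac{\left(\int f^{1/3}\right)^3}{24\,x_n^2}.$$

The proof reduces the design problem to choosing $K$ points that approximate $Z$ under the loss $\cosh(z-c)$. Up to a common constant, these points are the log sampling rates. In the upper tail, consecutive points can have ratio close to $1/b$ at negligible cost, while any larger fixed ratio makes the risk diverge. Covering the tail up to order $\log n$ therefore takes about $K_n^*$ points.

For a first example, let $r=aT^{a-1}$. Then $Z-\log a$ is exponential with rate $\gamma$ under $F_1$, and the excess in (iii) is asymptotically $9/(8\gamma^2x_n^2)$.

For a second example, take the probit model $p_1(X)=\Phi(U)$, with $U\sim N(\mu,\sigma^2)$ in the population and $\sigma>1$. Here $Z=U^2/2+O(\log U)$ as $U\to\infty$. Assumption 3.1 holds with $\gamma=\sigma^{-2}$ and $\theta=1/2$, so the threshold is

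$$K_n^*=\frac{\log\log n}{\log\{(\sigma^2+1)/(\sigma^2-1)\}}.$$

## 4. Conclusion

With bounded outcomes and a polynomial propensity tail, a researcher who has a suitable index and a large frame can remove the slow convergence caused by weak overlap. Each stratum multiplies the shortfall in the rate exponent by $b$, and order $\log\log n$ strata are necessary and sufficient for the parametric rate.

The numerical constants in (2.2) were chosen to simplify the proofs and have not been tuned for practice. We have not determined the exact constant when the propensity score is unknown. Nor have we determined the exact exponent for $\tau_{ate}(p)$ when both tails are weak and the two arms must share one partition.

## Appendix: Proofs

### A.1. Upper Bounds

In this subsection, $\lesssim$ hides constants depending only on $(\gamma,C)$ and, where it appears, $\mathcal J$. For $t\in I_k$, let $t_-$ be the left endpoint of $I_k$.

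**Lemma A1.** *The design (2.2) satisfies*

$$V:=\int_0^1t^{2a-2}\min\{t,1/\lambda(t)\}\,dt\lesssim\varepsilon^2,\qquad B:=\int_0^1t^{a-1}e^{-\lambda(t)(t-t_-)}dt\lesssim\varepsilon .$$

**Proof.** Let $\delta^2=m^{-1+b^K}\le3\varepsilon^2$. The definition of $s_k$ and the identity $1-b=2a$ give

$$s_{k-1}s_k^{-b}=4^{1/a}16^{-k}m^{b^K},\qquad s_k^a\ge4^{-k}\delta,\qquad s_K^a\le\delta .$$

Since $a-1=-a-b$, it follows that

$$\frac{s_k^{-b}}{\ell_k}=4^{1/a}8^{-k}\delta^2,\qquad\frac{s_k^{a-1}}{\ell_k}\le4^{1/a}2^{-k}\delta,\qquad\frac1{\ell_K}\le(4\delta)^{1/a}. \tag{A.1}$$

For $k<J$, we have $\lambda\ge\ell_k$ on $I_k$. This stratum contributes at most $s_k^{-b}/(b\ell_k)$ to $V$ and at most $s_k^{a-1}/\ell_k$ to $B$. By (A.1), these contributions sum to $O(\delta^2)$ and $O(\delta)$.

Let $\bar\lambda$ be the value of $\lambda$ on $I_J$. Extending the integrals over $I_J$ to $(0,\infty)$ bounds them by $\{1/(2a)+1/b\}\bar\lambda^{-2a}$ and $\Gamma(a)\bar\lambda^{-a}$. Finally, $\bar\lambda\ge\min\{\ell_K,N/2\}$, so $\bar\lambda^{-a}\lesssim\delta+N^{-a}\lesssim\varepsilon$. ∎

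**Proof of Theorem 2.1 under Assumption 2.1.** Let $\mu(t)=\mathbf E[Y\mid T=t,D=0]$. This is also the regression function among sampled controls, because selection depends only on $T$. Put

$$\xi=\int\beta_0\,dF_1=\int_0^1\mu g,\qquad\hat\xi=\int_0^1\hat\beta g .$$

Given the controls, $\hat\tau_{tet}$ is an average of $m$ i.i.d. variables in $[-1,1]$ with mean $\tau_{tet}+\xi-\hat\xi$. Its mean squared error is therefore at most $1/m+\mathbf E(\hat\xi-\xi)^2$.

*Bias.* We have $\mathbf E\hat\xi=\int\mu\,d\nu$, where $\nu$ is the subprobability distribution of the rank of a participant's match. For $t_-<v<t$, the probability that no control has rank in $(v,t]$ is $\phi(t-v)$, where $\phi(h)=(1-\lambda(t)h/m)^m$. Counting only participants in the same stratum as $t$, the density of $\nu$ at $t$ is at least

$$\int_{t_-}^tg(v)\{-\phi'(t-v)\}\,dv\ \ge\ g(t)\{1-e^{-\lambda(t)(t-t_-)}\}=:\underline g(t).$$

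The inequality uses the monotonicity of $g$.

Both $\nu$ and $g\,dt$ dominate $\underline g\,dt$ and have mass at most one, while $\int\underline g\ge1-CB$. Since $0\le\mu\le1$, both $\mathbf E\hat\xi$ and $\xi$ lie in $\int\mu\underline g+[0,CB]$. Hence $|\mathbf E\hat\xi-\xi|\le CB$.

*Variance.* Let $w_i$ be the integral of $g$ over the ranks matched to control $i$. Let $\hat\xi_{-i}$ be computed without that control, so that $|\hat\xi-\hat\xi_{-i}|\le w_i$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Section 3.1) gives

$$\operatorname{Var}\hat\xi\le\sum_i\mathbf E(\hat\xi-\hat\xi_{-i})^2\le\mathbf E\sum_iw_i^2 .$$

Two ranks $v<t$ share a match only if no control lies between them. As $\lambda$ is nonincreasing, this has probability at most $e^{-\lambda(t)(t-v)}$. Thus

$$\operatorname{Var}\hat\xi\le2C^2\int_0^1t^{a-1}\int_0^tv^{a-1}e^{-\lambda(t)(t-v)}\,dv\,dt .$$

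The two factors in the inner integral are monotone in opposite directions. Chebyshev's integral inequality bounds that integral by $a^{-1}t^{a-1}\min\{t,1/\lambda(t)\}$. Hence $\operatorname{Var}\hat\xi\le2C^2V/a$, and Lemma A1 completes the proof. ∎

**Proof of Theorem 2.1 under Assumption 2.2.** The estimation error is the sum of three terms:

$$\frac1m\sum_j\{Y_j^1-\beta_0(X_j^1)\}-\tau_{tet},\qquad\frac1m\sum_j\beta_0(X_j^1)-\sum_i\hat w_i\beta_0(X_i^0),\qquad-\sum_i\hat w_i\{Y_i^0-\beta_0(X_i^0)\}.$$

The weights depend only on covariates. The risk is therefore at most $3/m+3\,\mathbf E\{\mathcal I(\hat w)^2+\sum_i\hat w_i^2\}$. By the definition of $\hat w$, this bound remains valid if we replace $\hat w_i$ by $w_i^*=w^*(X_i^0)$, where

$$w^*=\frac{r}{\lambda(T)}\,1\{T\lambda(T)>1\}.$$

Assumption 2.2 gives $\mathbf E\sum_iw_i^{*2}\le C^2V$. For $\beta\in\mathcal B$, the mean of $\sum_iw_i^*\beta(X_i^0)$ differs from $\int\beta\,dF_1$ by at most

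$$F_1\{T\lambda(T)\le1\}\le C\int_{\{t\lambda(t)\le1\}}t^{a-1}dt\le eCB .$$

For i.i.d. $X_i$ and a square-integrable function $w\ge0$, Theorem 2.14.1 of van der Vaart and Wellner (1996), applied to $w\mathcal B$ with envelope $w$, gives

$$\mathbf E\sup_{\beta\in\mathcal B}\Big|\sum_{i=1}^m\{(w\beta)(X_i)-\mathbf E(w\beta)(X_i)\}\Big|^2\lesssim m\,\mathbf Ew(X_1)^2 .$$

Here the entropy integral of $w\mathcal B$ is at most $\mathcal J$, as one sees by reweighting $Q$ by $w^2$. Apply the inequality to the controls with $w=w^*$ and to the participants with $w=1/m$. We obtain $\mathbf E\,\mathcal I(w_1^*,\dots,w_m^*)^2\lesssim1/m+V+B^2\lesssim\varepsilon^2$. ∎

### A.2. Lower Bounds

**Proof of Theorem 2.2.** Let $R$ be the supremum in the theorem.

*Step 1: A two-point bound.* Let $0\le h\le1/4$ satisfy $\int\lambda_0h^2dF_0\le1/8$. Compare the binary models $\beta_0=1/2+h$ and $\beta_0=1/2$, both with $\beta_1=1/2$. Labels and covariates have the same distribution in the two models. The Kullback–Leibler divergence between the samples is thus at most $4\int\lambda_0h^2dF_0\le1/2$.

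By Pinsker's inequality, the total variation distance is at most $1/2$. The two values of $\tau_{tet}$ differ by $\int h\,dF_1$, so Le Cam's two-point inequality gives

$$R\ge\frac18\Big(\int h\,dF_1\Big)^2. \tag{A.2}$$

Put $\Delta=512C^2R$ and $t^\circ=1/(2C)$. Taking $h=1/(4\sqrt n)$ shows that $n\Delta\ge4C^2\ge1/t^\circ$.

*Step 2: A bound at each depth of the tail.* Let $\lambda^*(t)=\inf\{y\ge0:F_0\{\lambda_0>y\}\le t\}$ be the decreasing rearrangement of $\lambda_0$. For $0<t\le t^\circ$, define

$$H=\{T\le2t\}\cap\{\lambda_0\le\lambda^*(t)\}.$$

Then $t\le F_0(H)\le2t$, and Assumption 2.3 gives $F_1(H)\ge t^a/(2C)$. Applying (A.2) to $h=\frac14\min\{1,(t\lambda^*(t))^{-1/2}\}1_H$ yields

$$\Delta\ge\min\{t^{2a},\ t^{-b}/\lambda^*(t)\},\qquad0<t\le t^\circ. \tag{A.3}$$

If $N<\infty$, the choice $t=t^\circ/N$ gives $\Delta\ge(t^\circ/N)^{2a}$. This accounts for the second term of $\varepsilon^2$.

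*Step 3: Recursion over strata.* There are points $1=t_0\ge\dots\ge t_K=0$ such that $\lambda^*$ is constant on each $[t_j,t_{j-1})$. By monotonicity and (2.1), its value there is at most $n/t_{j-1}$.

We may assume $2\Delta<1$, since otherwise the theorem is immediate. Put $t_*=(2\Delta)^{1/(2a)}$ and $v_j=\max\{t_j,t_*\}$. We claim that

$$v_{j-1}\le n\Delta\,v_j^{\,b},\qquad j=1,\dots,K. \tag{A.4}$$

If $v_j=v_{j-1}$ or $v_j>t^\circ$, this follows from $n\Delta\ge1/t^\circ\ge1$ and $v_j^b\ge v_j$. Otherwise $v_{j-1}=t_{j-1}$, $v_j\in[t_j,t_{j-1})$ and $v_j^{2a}>\Delta$. Then (A.3) at $t=v_j$ gives $\Delta\ge v_j^{-b}v_{j-1}/n$, which proves the claim.

Iterating (A.4) from $v_0=1$ to $v_K=t_*$ gives

$$1\le(n\Delta)^{(1-b^K)/(2a)}\,t_*^{\,b^K}. \tag{A.5}$$

Raising both sides to the power $2a$ gives $1\le2\Delta\,n^{1-b^K}$. This accounts for the first term of $\varepsilon^2$. ∎

**Proof of Proposition 2.1.** Here $\lambda_0=\lambda^*(T)$ almost surely. Fix a nonzero smooth function $\psi$ supported on $[1,2]$, with $0\le\psi\le1/4$ and its first $L$ derivatives bounded by one. In Step 2, use instead

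$$h=\min\{t^L,(t\lambda^*(t))^{-1/2}\}\,\psi(T/t).$$

Both this perturbation and the constant one in Step 1 satisfy the smoothness restriction. Thus (A.3) holds with $t^{2a+2L}$ in place of $t^{2a}$, where $\Delta$ is now a larger fixed multiple of the worst-case risk over the smooth models.

Step 3 then gives (A.5) with $t_*=(2\Delta)^{1/(2a+2L)}$. If $n\Delta=O(1)$, taking logarithms gives $b^{K_n}\log n=O(1)$. ∎

**Proof of Corollary 2.1.** Apply Theorem 2.1 with $(\lfloor n/2\rfloor,K,N/2)$ to estimate $\tau_{tet}$. Apply it again, with the arms interchanged, to estimate $\tau_{tec}$. Each arm is stratified in only one of the two applications, and an unstratified draw is a draw from a randomly chosen stratum. The combined sample is therefore an $(n,K,N)$-design.

The error of $p\hat\tau_{tet}+(1-p)\hat\tau_{tec}$ is at most the larger of the two absolute errors, which proves the upper bound. For the lower bound, each perturbation in (A.2) changes $\tau_{ate}(p)$ by at least $p\int h\,dF_1$. ∎

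### A.3. The Exact Expansion

Let $G(z)=F_1\{Z>z\}$, $z_n=(2/\gamma)\log n$, $Z'=\min\{Z,z_n\}$ and $M=n^{1/8}$. Take $n$ large enough that $M>2$. For a finite set $\mathcal C\subset\mathbf R$, define

$$D^+(\mathcal C)=\int\cosh\operatorname{dist}(Z',\mathcal C)\,dF_1,\qquad D^-(\mathcal C)=\int\min\{\cosh\operatorname{dist}(Z,\mathcal C),M/2\}\,dF_1 ,$$

where the distance to the empty set is infinite.

**Lemma A2.** *Uniformly in $K$,*

$$(1-O(n^{-1/4}))\inf_{|\mathcal C|\le K}D^-(\mathcal C)\ \le\ nR_{n,K}\ \le\ (1+O(n^{-1}))\inf_{|\mathcal C|\le K}\frac{1+D^+(\mathcal C)^2}2 .$$

**Proof.** *Upper bound.* Let $c=c(X)$ be a point of $\mathcal C$ nearest to $Z'$, and let $\Lambda=\int e^c\,dF_0$. Draw $m=\lfloor n/2\rfloor$ participants without stratification, and $m$ controls with covariate distribution $e^c\,dF_0/\Lambda$. This is an $(n,K)$-design. Use the estimator

$$\frac1m\sum_j\big(Y_j^1-\tfrac12\big)-\frac\Lambda m\sum_ie^{Z_i'-c_i}\big(Y_i^0-\tfrac12\big).$$

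Its absolute bias is at most $G(z_n)=n^{-2+o(1)}$. Its variance is at most $\{1+\Lambda\int e^{2Z'-c}dF_0\}/(4m)$. Since $dF_0\le e^{-Z'}dF_1$, the inequality of arithmetic and geometric means gives

$$\Lambda\int e^{2Z'-c}dF_0\le\int e^{c-Z'}dF_1\int e^{Z'-c}dF_1\le D^+(\mathcal C)^2 .$$

*Lower bound.* Fix a design, and put $y_1=n/(2\lambda_1)$ and $y_0=nr/(2\lambda_0)$, with values in $(0,\infty]$. By (2.1), $\sum_d\int y_d^{-1}dF_1\le2$. Let $\mathcal C$ be the set of finite values of $\log(2\lambda_0/n)$. Then $|\mathcal C|\le K$ and $|\log y_0|\ge\operatorname{dist}(Z,\mathcal C)$.

For every $y\in(0,\infty]$,

$$\min\{y,M\}+1/y\ge2\min\{\cosh\log y,\,M/2\}\ge2.$$

Integrating this for $y_0$ and $y_1$ gives

$$S:=\sum_d\int\min\{y_d,M\}\,dF_1\ \ge\ 2D^-(\mathcal C)+2-2\ \ge\ 2. \tag{A.6}$$

Let $h_d=n^{-1/4}\min\{y_d,M\}\le n^{-1/8}$. Consider the binary models $\beta_1=1/2+vh_1$ and $\beta_0=1/2-vh_0$ for $|v|\le1$. In this family $\tau_{tet}=vn^{-1/4}S$. The Fisher information for $v$ is at most

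$$\frac4{1-4n^{-1/4}}\sum_d\int\frac{n\,h_d^2}{2y_d}\,dF_1\le\frac{2n^{1/2}S}{1-4n^{-1/4}}=:\bar I .$$

By the van Trees inequality with prior density $\cos^2(\pi v/2)$ (Gill and Levit, 1995), every estimator of $v$ has worst-case risk at least $1/(\bar I+\pi^2)$. The worst-case risk for $\tau_{tet}$ is therefore at least

$$\frac{n^{-1/2}S^2}{\bar I+\pi^2}\ge(1-O(n^{-1/4}))\frac S{2n}.$$

Now apply (A.6). ∎

The next two lemmas count the points needed in the tail. Let $\rho=1/b$, so that $K_n^*=\log_\rho\log n$. Fix $\theta<\theta'<\vartheta<1$, and let $\varphi_\pm(z)=\rho z\pm z^\vartheta$. For all sufficiently large $z$, the iterates of these maps satisfy

$$\tfrac12\rho^jz\le\varphi_\pm^j(z)\le2\rho^jz\qquad\text{for all }j\ge0. \tag{A.7}$$

Indeed, $\varphi_\pm^j(z)=\rho^jz\prod_{i<j}\{1\pm\rho^{-1}\varphi_\pm^i(z)^{\vartheta-1}\}$. For large $z$ we have $\varphi_\pm(z)\ge\sqrt\rho\,z$, so $\sum_i\varphi_\pm^i(z)^{\vartheta-1}=O(z^{\vartheta-1})$.

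**Lemma A3.** *There are constants $A$ and $z^\circ$, independent of $n$, with the following property. For each $z\ge z^\circ$ there is a set $\mathcal T_z\ni z$ such that*

$$|\mathcal T_z|\le\max\{1,\,K_n^*-\log_\rho z+A\},\qquad\int_{\{Z'>z\}}\cosh\operatorname{dist}(Z',\mathcal T_z)\,dF_1\le Az^{-6}.$$

**Proof.** Take the points $c_j=\varphi_-^j(z)$, $j\ge0$, up to and including the first that is at least $z_n$. The bound on their number follows from (A.7).

On $\{c_j<Z'\le c_{j+1}\}$, the distance to $\mathcal T_z$ is at most any weighted average of the distances to $c_j$ and $c_{j+1}$. In particular,

$$\operatorname{dist}(Z',\mathcal T_z)\le\frac{1+\gamma}2(Z'-c_j)+\frac{1-\gamma}2(c_{j+1}-Z')=\gamma Z'-\frac{1-\gamma}2c_j^\vartheta .$$

Assumption 3.1 gives, for $c\ge1$,

$$\int e^{\gamma\min\{Z,c\}}dF_1=\int_{-\infty}^c\gamma e^{\gamma y}G(y)\,dy\le e^{O(c^\theta)}.$$

Since $\cosh y\le e^y$ for $y\ge0$, this region contributes at most $\exp\{O(c_j^\theta)-(1-\gamma)c_j^\vartheta/2\}$ to the integral. That is at most $c_j^{-6}$ when $z^\circ$ is large. Sum over $j$ using (A.7). ∎

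**Lemma A4.** *For each $L<\infty$ there is $z_L$, independent of $n$, such that $D^-(\mathcal C)\le L$ and $z\ge z_L$ imply*

$$|\mathcal C\cap(z,\infty)|\ge K_n^*-\log_\rho(8\rho z).$$

**Proof.** Suppose that $\mathcal C$ misses the interval $(c,\varphi_+(c))$, where $z_L\le c\le(\log n)/(4\rho)$. Let $y$ be its midpoint. Then $y-c\le\rho c/2\le\log M$.

If $z_L$ is large, Assumption 3.1 gives $G(y+c^{\theta'})\le G(y)/2$. Every point of $(y,y+c^{\theta'}]$ is at distance at least $y-c-c^{\theta'}$ from $\mathcal C$. Since $(1-\gamma)(1+\rho)=2$, we also have $(1-\gamma)y=c+(1-\gamma)c^\vartheta/2$. Therefore

$$D^-(\mathcal C)\ge\frac14G(y)\,e^{y-c-c^{\theta'}}\ge\frac14\exp\Big\{\frac{1-\gamma}2c^\vartheta-O(c^{\theta'})\Big\}.$$

This exceeds $L$ when $z_L$ is large, a contradiction.

By (A.7), $\mathcal C$ must therefore meet each of the disjoint intervals $(\varphi_+^j(z),\varphi_+^{j+1}(z))$ for which $2\rho^jz\le(\log n)/(4\rho)$. Counting these intervals proves the lemma. ∎

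**Proof of Theorem 3.1.** We use Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2). It states that if $q\ge0$ and $\int(1+|y|^3)q(y)\,dy<\infty$, then

$$\lim_{k\to\infty}k^2\min_{|\mathcal C|\le k}\int\operatorname{dist}(y,\mathcal C)^2q(y)\,dy=\frac1{12}\Big(\int q^{1/3}\Big)^3<\infty. \tag{A.8}$$

It applies to $f$, by Assumption 3.1 and the bound $F_1\{Z<-z\}\le e^{-z}$. We also use

$$\int_{\{Z\le c\}}\cosh(Z-c)\,dF_1\le\int e^{c-Z}dF_1=e^c,\qquad c\in\mathbf R. \tag{A.9}$$

*Upper bounds.* Suppose that $x_n$ is bounded below. For a large fixed $z$, Lemma A3 gives $|\mathcal T_z|\le K_n$. Together with (A.9), it gives $D^+(\mathcal T_z)\le e^z+Az^{-6}$ for large $n$. Lemma A2 proves sufficiency in (i).

Now let $x_n\to\infty$ and take $z=x_n^{1/2}$. Eventually $|\mathcal T_z|\le K_n^*$. We can therefore form a set $\mathcal C$ of at most $K_n$ points from:

- the set $\mathcal T_z$ and the point $z_n$;
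- a grid of $O(x_n^{3/4})$ points on $[-z,z]$, including both endpoints, with mesh at most $x_n^{-1/4}$;
- a minimizer in (A.8) for $q=f$, with $k=x_n-O(x_n^{3/4})$ points.

We bound $D^+(\mathcal C)-1$ by regions. The event $\{Z>z_n\}$ contributes zero, and off this event $Z'=Z$. The two tails $|Z|>z$ contribute at most $e^{-z}+Az^{-6}=o(x_n^{-2})$. On $[-z,z]$ the distance to $\mathcal C$ tends to zero uniformly, so $\cosh(\operatorname{dist})-1=(1+o(1))\operatorname{dist}^2/2$. By (A.8),

$$D^+(\mathcal C)-1\le(1+o(1))\frac{(\int f^{1/3})^3}{24x_n^2}.$$

Lemma A2 gives the upper bound in (iii). Since $D^-\ge1$, it also gives sufficiency in (ii).

*Lower bounds.* If $nR_{n,K_n}=O(1)$, Lemma A2 provides sets with $|\mathcal C|\le K_n$ and $D^-(\mathcal C)\le L$, for some fixed $L$. Lemma A4 then gives $x_n\ge-\log_\rho(8\rho z_L)$. This proves necessity in (i).

For (ii) and (iii), it suffices to consider sets with $|\mathcal C|\le K_n$ and $D^-(\mathcal C)\le L=2$. Fix $z\ge z_L$ with $\int_{-z}^zf>0$, and put $\mathcal C'=(\mathcal C\cap[-z,z])\cup\{-z,z\}$. Lemma A4 gives

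$$|\mathcal C'|\le x_n+\log_\rho(8\rho z)+2.$$

On $[-z,z]$, the distance to $\mathcal C'$ is at most $z$ and at most the distance to $\mathcal C$. Once $M/2\ge\cosh z$, it follows that

$$D^-(\mathcal C)-1\ge\frac12\int_{-z}^z\operatorname{dist}(y,\mathcal C')^2f(y)\,dy .$$

Apply (A.8) to $q=f1_{[-z,z]}$. The minimum in (A.8) is nonincreasing in $k$ and its rescaled limit is positive, so it is positive for every $k$. If $x_n$ is bounded above along a subsequence, $D^-(\mathcal C)-1$ is therefore bounded away from zero along it. By Lemma A2, this proves necessity in (ii).

If $x_n\to\infty$, (A.8) gives

$$\liminf_{n\to\infty}x_n^2\Big\{\inf_{|\mathcal C|\le K_n}D^-(\mathcal C)-1\Big\}\ge\frac1{24}\Big(\int_{-z}^zf^{1/3}\Big)^3 .$$

Let $z\to\infty$. When $x_n=o(n^{1/8})$, the error $O(n^{-1/4})$ in Lemma A2 is $o(x_n^{-2})$. This proves the lower bound in (iii). ∎
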